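\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\g}{\mathbf{g}}

\title{The Best Networks That Foresighted Agents Can Sustain\\ in the Connections Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the efficient network cannot persist, which is the best network that can? How much does foresight help? We study these questions for large populations of patient agents in the connections model with finitely many types, when a link costs more than the average partner is worth. Under a condition on types that always holds for identical agents, and apart from isolated values of the link cost, we determine the highest sustainable welfare up to an additive constant. Every network that attains it is organized around a core of bounded size. On explicit intervals of costs, the hubs of every best network form a finite projective plane if a plane of the relevant order exists, and the loss is strictly larger if none does. With identical agents, pairwise stable networks lose strictly more. The ratio of the two losses, each measured as a lower limit per capita, tends to $3/(2(1-\delta))$ as the cost rises, where $\delta$ is the spatial discount factor. When the cost grows sublinearly with the population size $N$, foresighted agents can be asymptotically efficient if and only if it is $o(\sqrt N)$.
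\end{abstract}

\section{Introduction}

The best-known conflict between efficiency and stability in networks arises in the connections model of Jackson and Wolinsky \cite{JW}. Over a wide range of link costs the efficient network is a star. But once a link costs more than a partner is worth, the center of the star loses on each of her links, and the star falls apart.

It is natural to hope that foresight removes this conflict. Song and van der Schaar \cite{SV} show that patient agents can form and keep any network in which everyone earns a positive payoff, and that no network in which someone earns a negative payoff can persist. Their theorem secures efficiency whenever the efficient network is profitable for all. The classical conflict, however, is precisely the case in which it is not. Here their theorem turns the study of equilibrium into a new problem: to maximize welfare subject to every agent being willing to take part. This paper solves that problem for large populations, to the extent described below.

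The economics is simple. Welfare requires almost all pairs of agents to be within two links of each other, and participation limits the number of agents that one hub can serve. Several hubs must therefore share the work. Every agent should use as few of them as possible, and yet any two agents should have one in common. The most economical arrangements of this kind are finite projective planes.

There are four theorems. The first two hold the link cost fixed above the average value of a partner. They allow finitely many types but exclude what we call intermediate types. This is no restriction if agents are identical, or more generally if no link is worth forming merely to shorten a path of length two.

Theorem 1 shows that, apart from isolated values of the cost, the best sustainable network falls short of efficient welfare by $(\lambda-\lambda_0)N+O(1)$. The coefficient is positive and is computed from finitely many linear programs that do not depend on the population size $N$. Every best network has a core of bounded size, so a core-periphery structure appears even among identical agents. Moreover, welfare within a constant of the optimum can be sustained against arbitrary joint deviations by any group that leaves out a fixed number of agents. The conclusion thus does not rest on a failure of pairs to coordinate.

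Theorem 2 identifies the best networks on an explicit interval of costs for each integer $q\ge1$. If a projective plane of order $q$ exists, every best network has $q^2+q+1$ hubs, which are the points of such a plane, and each peripheral agent is linked to exactly one line. If there is no such plane, the loss per capita exceeds what a plane would give. A closed formula for the best sustainable welfare would therefore have to decide which projective planes exist.

Theorem 3 measures the value of foresight for identical agents. Outside the isolated costs just mentioned, the best pairwise stable network loses strictly more per capita than the best sustainable one. Taking lower limits in $N$, the ratio of the losses tends to $3/(2(1-\delta))$ as the cost rises.

Theorem 4 lets the cost grow with $N$, though more slowly than $N$. The share of efficient welfare that can be sustained tends to one exactly when the cost is $o(\sqrt N)$. Between successive critical powers of $N$ it then falls through the values $\delta,\delta^2,\dots$, and we locate the cost at which only the empty network survives.

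Section 2 discusses earlier work and Section 3 sets out the model. Section 4 characterizes the best sustainable networks, Section 5 compares foresight with myopia, and Section 6 treats growing costs. Section 7 concludes.

\section{Literature Review}

Jackson and Wolinsky \cite{JW} characterize efficient networks for identical agents. They show that nonempty pairwise stable networks are inefficient when the cost exceeds the direct benefit, but do not measure the smallest possible loss. Buechel and Hellmann \cite{BH} relate the direction of such inefficiencies to externalities, and Baumann and Stiller \cite{BS} study the price of anarchy, which concerns the worst stable network. Core-periphery networks have been derived from other forces by Hojman and Szeidl \cite{HS}, Galeotti and Goyal \cite{GG} and Arieli et al.\ \cite{ACHR}.

The meeting process that we use is due to Watts \cite{Watts}. Dutta, Ghosal and Ray \cite{DGR} and Herings, Mauleon and Vannetelbosch \cite{HMV} show, with different solution concepts, that foresight need not deliver efficiency. Our starting point is \cite{SV}, from which we take the model, the criterion for sustainability and the form of the efficient network. To deter groups we restart their punishment whenever it is violated, as in the two-player folk theorem of Fudenberg and Maskin \cite{FM}.

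The closest mathematical work concerns the least number of edges in a graph of diameter two with a given maximum degree, a problem studied by Erd\H{o}s, R\'enyi and S\'os \cite{ERS}. Pach and Sur\'anyi \cite{PS} reduce its asymptotic form to linear programs over intersecting families, and F\"uredi \cite{Fu81,Fu94} shows that projective planes are extremal. For identical agents our program is theirs, and the idea of the finite reduction in Lemma 1 comes from that work. Those results do not settle our problem. A network here may have any diameter, and letting a vanishing fraction of pairs drift apart could save a comparable amount in links. In addition, the limit on a hub's degree is endogenous and depends on the types of her neighbors. Lemma 4 deals with these issues with a bounded error, and this is what yields the structure of every optimum.

Finite planes have also been used by Albers et al.\ \cite{AEEMR} to build equilibria of a different network creation game. We know of no earlier version of the pairwise stable networks in Section 5, or of the lower bound that they match.

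\section{Model}

\subsection{Network Topology and Payoffs}

The agents are $I=\{1,\dots,N\}$, and a network $\g$ is a set of unordered pairs of agents. We write $N_i$ for the set of neighbors of $i$ and $d_{ij}$ for distance, which is infinite between disconnected agents. Two agents are \emph{far} from each other if $d_{ij}\ge3$.

Types are commonly known and lie in a finite set $\Theta$. Type $\theta$ has value $f(\theta)>0$, and different types have different values. The number of agents of type $\theta$ is within $1$ of $\pi_\theta N$, where the shares $\pi_\theta>0$ are fixed. Let $f_i$ be the value of agent $i$, and put $F=\sum_if_i$ and $\bar f=\sum_\theta\pi_\theta f(\theta)$. With link cost $c>0$ and spatial discount factor $\delta\in(0,1)$, one-period payoffs and welfare are
\[
u_i(\g)=\sum_{j\ne i}\delta^{d_{ij}-1}f_j-c|N_i|,\qquad W(\g)=\sum_iu_i(\g).
\]
A network is \emph{efficient} if it maximizes $W$. Until Section 6 only $N$ varies, and implied constants may depend on all the other parameters.

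\subsection{Dynamic Game and Sustainable Networks}

In each period one pair is drawn uniformly at random and may form a link by mutual consent. Any agent may sever any of her links in any period. Payoffs are discounted by $\gamma\in(0,1)$. The history of drawn pairs and networks is public, and equilibrium means perfect public equilibrium. Following \cite{SV}, play \emph{converges strongly} to $\g$ if, after every history, the network almost surely equals $\g$ from some date on.

\begin{defn}[Sustainability]
A network is \textbf{sustainable} if, for all $\gamma$ close enough to $1$, some equilibrium converges strongly to it. A \textbf{best network} is one that maximizes $W$ among sustainable networks. The \textbf{loss} $\mathcal L_N$ is efficient welfare minus the welfare of a best network.
\end{defn}

The patience required may depend on $N$. Best networks exist because the empty network is sustainable.

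An equilibrium \emph{resists} a group $J\subset I$ if, after every history, no joint strategy of $J$ makes all its members weakly better off and one of them strictly so. The group is \emph{anchored} at $\g$ if it has a member $i$ with $u_i(\g)>u_i(\g')$ for every network $\g'$ whose links lie within $J$. Apart from the statement about groups, the next result is Proposition 2 and Theorem 1 of \cite{SV}.

\begin{prop}
\begin{itemize}
\item[a.] If $\g$ is sustainable, then $u_i(\g)\ge0$ for all $i$.
\item[b.] If $u_i(\g)>0$ for all $i$, then for all $\gamma$ close enough to $1$ some equilibrium converges strongly to $\g$ and resists every group anchored at $\g$.
\end{itemize}
\end{prop}

\begin{proof}
(a) If $u_i(\g)<0$, the expected payoff of $i$ is negative in every sufficiently late period. She gains by isolating herself from such a period onward.

(b) Use a public counter $r\in\{0,\dots,K\}$, starting at $0$. When $r=0$, agents consent exactly to the available links of $\g$. When $r>0$ they consent to none. If the realized network differs from the prescribed one, the counter is set to $K$. Otherwise it falls by one, or stays at $0$. Play converges strongly to $\g$.

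Let $J$ be anchored by $i$. Put $v=u_i(\g)$, let $v'<v$ be her highest payoff in a network within $J$, and let $U$ bound all absolute payoffs. Subtract $v$ from her payoff in each period. When $r=0$, conforming play reaches $\g$ once every pair has been drawn, so her continuation value lies in $[-A,A]$ with $A=2UN^4$. When $r\ge1$ it is
\[
V_r=-v(1+\gamma+\dots+\gamma^{r-1})+\gamma^rV_0,
\]
where $V_0\in[-A,A]$ is her value at the empty network with $r=0$. Choose $K$ with $Kv>2U+2A$. For $\gamma$ near $1$, $V_r$ decreases in $r$, and
\[
2U+\gamma V_K<-A,\qquad v'-v+\gamma V_K<V_K.
\]
By the first inequality, a one-period deviation by $J$ that changes the network when $r=0$ strictly hurts $i$. When $r>0$ the group can only produce a network within $J$, and the second inequality gives the same conclusion.

The gain of $i$ from any joint strategy is the expected discounted sum of these one-period gains. So a joint strategy either leaves the path of networks almost surely unchanged or strictly hurts $i$. There are finitely many groups, so one $K$ and one cutoff for $\gamma$ serve for all of them. Single agents are anchored, so the profile is an equilibrium.
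\end{proof}

The argument for (a) uses neither patience nor the monitoring structure. Our upper bounds on welfare use only the inequalities $u_i\ge0$, so they apply to the limit network of any convergent equilibrium.

\subsection{The Efficient Benchmark}

Let $w_\theta=c-(1-\delta)f(\theta)$. This is the net cost of having an agent of type $\theta$ as a neighbor rather than at distance two. Write $w_i$ for its value at the type of $i$, and put $w_*=\min_\theta w_\theta$. Agents with $w_i=w_*$ are \emph{top agents}. Then
\begin{equation}\label{eq:u}
u_i(\g)=\delta(F-f_i)-\sum_{j\in N_i}w_j-\sum_{j:\,d_{ij}\ge3}(\delta-\delta^{d_{ij}-1})f_j.
\end{equation}
We assume throughout that $w_\theta+w_\tau\ne0$ for all $\theta,\tau\in\Theta$, which excludes finitely many costs.

Let $\g^0=\{ij:w_i+w_j<0\}$. Summing \eqref{eq:u} gives $W(\g)=W_0-C(\g)$, where $W_0$ does not depend on $\g$ and
\begin{equation}\label{eq:C}
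C(\g)=\sum_{ij\in\g\triangle\g^0}|w_i+w_j|+\sum_{ij:\,d_{ij}\ge3}(\delta-\delta^{d_{ij}-1})(f_i+f_j).
\end{equation}
We call each term in these sums an \emph{item}. Fix $\eta>0$ that is at most $2\delta(1-\delta)f(\theta)$ and at most $|w_\theta+w_\tau|$ for all $\theta,\tau$. Every item costs at least $\eta$.

A type is \emph{ordinary} if $w_\theta+w_*>0$, \emph{valuable} if $w_\theta<0$, and \emph{intermediate} otherwise. Ordinary agents have no links in $\g^0$, so each of their links is an item. If $c>(1-\delta)\max_\theta f(\theta)$, all types are ordinary, including that of the top agents. Among the seven cases of the two-type model in \cite[Theorem 2]{SV}, only case (b) has an intermediate type. Define
\[
\lambda_0=\sum_{\theta\text{ ordinary}}\pi_\theta(w_\theta+w_*),\qquad
\bar w=\sum_{\theta\text{ ordinary}}\pi_\theta w_\theta,\qquad
B=\delta\bar f-\sum_{\theta\text{ not ordinary}}\pi_\theta w_\theta,
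\]
and note that $\bar w-B=c-\bar f$.

List the types in increasing order of $w_\theta$. In $\g^0$ each agent is linked to an initial segment of this list, and top agents have the longest segment, which consists of all types that are not ordinary. The terms $\pi_\theta w_\theta$ change sign at most once, from negative to positive, so their partial sums are largest at one of the two ends. Hence
\begin{equation}\label{eq:base}
\delta(F-f_i)-\sum_{j:\,ij\in\g^0}w_j\ \ge\ \min\{B,\delta\bar f\}N-O(1),
\end{equation}
and for a top agent the left side is $BN+O(1)$.

The following description of an efficient network is in \cite[Section 5]{SV}. We include a proof for large $N$.

\begin{prop}
Let $\g^e$ be obtained from $\g^0$ by linking one top agent to everyone. For large $N$ it is efficient, and $C(\g^e)=\lambda_0N+O(1)$. If $c<\bar f$, it is also sustainable for large $N$.
\end{prop}

\begin{proof}
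The value of $C(\g^e)$ follows from \eqref{eq:C}. An efficient network therefore has $O(N)$ far pairs, so its largest component misses only $O(1)$ agents. In a rooted spanning tree of that component, the link from an ordinary agent $i$ to her parent costs at least $w_i+w_*$. These links cost at least $\lambda_0N-O(1)$ in total. A disconnected network has at least $N-1$ far pairs as well, and so is not efficient. For a connected network, rooting the tree at a top agent gives $C(\g)\ge C(\g^e)$.

The center of $\g^e$ earns $(\bar f-c)N+O(1)$. If $c<\bar f$ then $B>0$, and by \eqref{eq:base} all payoffs are positive.
\end{proof}

From now on $c>\bar f$. When $B>0$ we put
\[
\rho=\bar w/B>1.
\]
This is the burden of serving all ordinary agents, divided by the burden that one top agent can bear. For identical agents of value $f$, it equals $1+(c-f)/(\delta f)$.

\section{The Best Sustainable Networks}

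In Sections 4.1 and 4.2 we assume only that $c>\bar f$ and $B>0$. The second condition is automatic when there are no intermediate types.

\subsection{Hub Plans}

A family $\mathcal F$ of sets is \emph{intersecting} if any two members, distinct or not, meet. Its \emph{fractional matching number} $\nu^*(\mathcal F)$ is the maximum of $\sum_Sy_S$ over weights $y_S\ge0$ with $\sum_{S\ni h}y_S\le1$ for every element $h$.

\begin{defn}[Hub plan]
A \textbf{plan} consists of an intersecting family $\mathcal F$ on a finite set of hubs and numbers $x(\theta,S)\ge0$, for ordinary $\theta$ and $S\in\mathcal F$, with $\sum_Sx(\theta,S)=\pi_\theta$. The \textbf{load} of hub $h$ and the \textbf{cost} of the plan are, respectively,
\[
\sum_\theta\sum_{S\ni h}w_\theta\,x(\theta,S)\qquad\text{and}\qquad\sum_\theta\sum_S|S|\,(w_\theta+w_*)\,x(\theta,S).
\]
Let $\lambda(b)$ be the infimum of the cost over plans with all loads at most $b$, and let $\lambda=\lambda(B)$.
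\end{defn}

Thus $x(\theta,S)$ is the mass of agents of type $\theta$ who link to the hubs in $S$. Since $S$ meets every member of $\mathcal F$, the loads of its hubs sum to at least $\bar w$. Therefore $|S|\ge\bar w/b$, and
\begin{equation}\label{eq:low}
\lambda(b)\ge\lceil\bar w/b\rceil\lambda_0.
\end{equation}

A \emph{projective plane} of order $q$ has $q^2+q+1$ points and as many lines. Each line has $q+1$ points, each point is on $q+1$ lines, two lines share exactly one point, and two points lie on exactly one line. We count the triangle as the plane of order $1$. Planes exist for all prime powers $q$. A set of points that meets every line has at least $q+1$ points, with equality only if it is a line. Spreading each type evenly over the lines of a plane of order $q$ shows that
\begin{equation}\label{eq:up}
\lambda(b)\le(q+1)\lambda_0\quad\text{whenever}\quad\bar w/b\le q+\tfrac1{q+1}.
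\end{equation}

\begin{lem}
There is an integer $m$ such that, for all $b\ge B/2$, the value $\lambda(b)$ is attained by a plan with at most $m$ hubs. On this range $\lambda(\cdot)$ is right-continuous and piecewise linear with finitely many pieces. It can jump only where $\bar w/b=\nu^*(\mathcal F)$ for a family $\mathcal F$ on $m$ hubs.
\end{lem}

\begin{proof}
By \eqref{eq:up} there is a plan with loads at most $B/2$. Call its cost $\bar\lambda$, and take any plan with loads at most $b$ and cost at most $\bar\lambda$. Keeping its family fixed, replace $x$ by a cost-minimizing vertex of the feasible polytope. The sum of all loads is at most $\bar\lambda\max_\theta w_\theta/\eta$. So at most $t=2\bar\lambda\max_\theta w_\theta/(\eta B)$ load constraints bind, and the vertex has at most $t+|\Theta|$ positive coordinates.

Discard the unused sets. For each pair of remaining sets, distinct or not, mark one common hub, and delete all unmarked hubs from every set. The family stays intersecting, and neither loads nor cost rise. So $m=\lceil(t+|\Theta|)^2\rceil$ hubs suffice.

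It follows that $\lambda(b)$ is the least of the values of finitely many linear programs, one for each intersecting family $\mathcal F$ on $m$ hubs. The program for $\mathcal F$ is feasible exactly when $b\ge\bar w/\nu^*(\mathcal F)$. On that closed half-line its value is continuous and piecewise linear in $b$, with finitely many pieces.
\end{proof}

Call the link cost \emph{regular} if $\lambda(\cdot)$ is continuous at $B$. This holds, for instance, whenever $\rho$ is irrational. Irregular costs are isolated. Indeed, near any cost that satisfies our assumptions the integer $m$ can be held fixed, and $\rho$ is strictly increasing in $c$.

\subsection{Construction of Networks}

\begin{lem}
Consider a plan with a bounded number of hubs, cost $\mu$ and loads at most $b$. For large $N$ there is a network of diameter at most two with $C(\g)\le\mu N+O(1)$, in which each hub earns at least $(B-b)N-O(1)$ and every other agent earns $\Omega(N)$. The constants depend on the plan only through the bound on its number of hubs.
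\end{lem}

\begin{proof}
Start from $\g^0$. Choose top agents as the hubs and link them to one another. Divide the remaining agents of each ordinary type $\theta$ into groups of sizes $x(\theta,S)N+O(1)$, and link each group to its set $S$.

Two of these ordinary agents share a hub. Each hub is linked to every other hub and to every agent who is not ordinary. So the diameter is at most two, and the claims follow from \eqref{eq:u}, \eqref{eq:C} and \eqref{eq:base}.
\end{proof}

\subsection{The Bounded Core Theorem}

Let $Q$ be the smallest number, among $1$ and the prime powers, with $Q+\frac1{Q+1}>\rho$. By the prime number theorem, $Q/\rho\to1$ as $\rho\to\infty$.

\begin{thm}
Suppose that $c>\bar f$ and there are no intermediate types.
\begin{itemize}
\item[a.] $(\lceil\rho\rceil-1)\lambda_0N-O(1)\le\mathcal L_N\le Q\lambda_0N+O(1)$.
\end{itemize}
If $c$ is also regular, the following hold for large $N$.
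\begin{itemize}
\item[b.] $\mathcal L_N=(\lambda-\lambda_0)N+O(1)$.
\item[c.] Every best network has a set of $O(1)$ agents, its \textbf{core}, such that each agent outside the core is within distance two of everyone. Each ordinary agent outside the core has at least $\lceil\rho\rceil$ links, all of them to the core. Each valuable agent outside the core is linked exactly to the other valuable agents.
\item[d.] There is a constant $k_0$ such that some network with welfare within $O(1)$ of the best is sustained by equilibria that resist every group of at most $N-k_0$ agents.
\end{itemize}
\end{thm}

The difficulty is to extract a plan from an arbitrary network while losing only a constant. We first find the hubs.

\begin{lem}
For every integer $\kappa\ge1$ there is a number $M$ with the following property. Let $E$ be a set of agents in any network, each with at most $\kappa$ neighbors and far from at most $\kappa$ agents. Then there are sets $H\subset I$ and $G\subset E\setminus H$, with $|H|\le M$ and $|E\setminus G|\le M$, such that the sets $N_i\cap H$ for $i\in G$ form an intersecting family.
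\end{lem}

\begin{proof}
Call a set a \emph{transversal} if it meets $N_j$ for every $j\in E$, and fix an order on $E$. Each inclusion-minimal transversal can be built by repeatedly adding an element of the first neighborhood not yet met. Hence at most $\kappa^\kappa$ minimal transversals have size at most $\kappa$. Let $H$ be their union, and let $G$ consist of the agents $i\in E\setminus H$ for whom $N_i$ is a transversal. For $i\in G$ the set $N_i\cap H$ contains a transversal, so it meets $N_j\cap H$ for all $j\in G$.

It remains to bound the number of $i\in E$ for whom $N_i$ is not a transversal. We use the sunflower lemma \cite{ER}: any sufficiently long list of sets of size at most $\kappa$, with repetitions allowed, contains $3\kappa+2$ sets whose pairwise intersections all equal one set $Z$. The length required depends only on $\kappa$.

Suppose that $3\kappa+2$ of the neighborhoods in question form such a sunflower. Then $Z$ is not a transversal, so it misses $N_j$ for some $j\in E$. Each element of $N_j$ lies in at most one set of the sunflower, so $N_j$ is disjoint from at least $2\kappa+2$ of them. But $N_i\cap N_j=\varnothing$ implies that $i$ equals $j$, is a neighbor of $j$, or is far from $j$. There are at most $2\kappa+1$ such agents, a contradiction.
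\end{proof}

The next lemma is the main estimate. An agent who stays out of the plan saves her own links and frees capacity for others, but the total saving is bounded by a constant that does not depend on $\kappa$. All but boundedly many such agents generate more than $\kappa$ items. For large $\kappa$ the second effect dominates.

\begin{lem}
Suppose that $c>\bar f$ and there are no intermediate types. For every sufficiently large $\kappa$ there is a constant $A$ with the following property. In any network with nonnegative payoffs there are a set $H$ with $|H|\le A$ and a set $G$ of ordinary agents outside $H$ such that the sets $N_i\cap H$ for $i\in G$ form an intersecting family, and
\[
z\le\frac{2X}{\kappa}+A,\qquad C(\g)\ge\lambda N+\frac\eta2X-A.
\]
Here $z$ is the number of ordinary agents outside $G$, and $X$ is the number of items other than links between $G$ and $H$.
\end{lem}

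\begin{proof}
Apply Lemma 3 to the set $E$ of all ordinary agents who have at most $\kappa$ neighbors and are far from at most $\kappa$ agents. An ordinary agent outside $E\cup H$ belongs to more than $\kappa$ of the $X$ items, and each item involves two agents. So $z\le2X/\kappa+2M$.

Every agent who is not ordinary has $w_j<0$. By \eqref{eq:u} there is thus a constant $A_0\ge0$ such that $u_h\ge0$ implies
\begin{equation}\label{eq:cap}
\sum_{j\in N_h,\ j\text{ ordinary}}w_j\le BN+A_0.
\end{equation}
By Lemma 1 and the nonnegativity of $\lambda(\cdot)$, there is a constant $\Lambda_1\ge0$ with $\lambda(b)\ge\lambda-\Lambda_1(b-B)$ for all $b\ge B$.

Put $\pi_{\min}=\min_\theta\pi_\theta$ and $\epsilon=(z+1)/(\pi_{\min}N)$, and suppose first that $\epsilon<1$. Then $G$ contains at least $(1-\epsilon)\pi_\theta N$ agents of each ordinary type $\theta$. Divide the mass $\pi_\theta$ equally among them, and assign the share of agent $i$ to the set $N_i\cap H$. This is a plan in which each agent has mass at most $1/((1-\epsilon)N)$. By \eqref{eq:cap} its loads are at most $b=(BN+A_0)/((1-\epsilon)N)$. A link from $i\in G$ to $H$ costs at least $w_i+w_*$, so all these links together cost at least
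\[
(1-\epsilon)N\lambda(b)\ \ge\ (1-\epsilon)N\lambda-\Lambda_1(A_0+\epsilon BN)\ \ge\ \lambda N-\Lambda(z+1),
\]
where $\Lambda=(\lambda+\Lambda_1B)/\pi_{\min}+\Lambda_1A_0$. If $\epsilon\ge1$, the last expression is nonpositive and is still a lower bound.

The constant $\Lambda$ does not depend on $\kappa$. For $\kappa\ge4\Lambda/\eta$ we obtain
\[
C(\g)\ge\lambda N-\Lambda\Big(\frac{2X}\kappa+2M+1\Big)+\eta X\ge\lambda N+\frac\eta2X-\Lambda(2M+1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 1]
(a) Propositions 1(a) and 2 and Lemma 4 give, whether or not $c$ is regular,
\begin{equation}\label{eq:loss}
\mathcal L_N\ge(\lambda-\lambda_0)N-O(1).
\end{equation}
The lower bound follows from \eqref{eq:low}. For the upper bound, apply Lemma 2 to the even plan on a plane of order $Q$. Its loads are strictly below $B$, so all payoffs are positive and the network is sustainable.

(b) Let $a$ be a large constant, and apply Lemma 2 to an optimal plan with at most $m$ hubs for $b=B-a/N$. Each hub earns at least $a-O(1)$, where the error does not depend on $a$. So the resulting network $\hat\g$ is sustainable. Regularity and Lemma 1 give $\lambda(b)=\lambda+O(1/N)$, and hence $C(\hat\g)\le\lambda N+O(1)$. Together with \eqref{eq:loss} this proves the claim.

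(c) In a best network, (b) and Lemma 4 give $X=O(1)$ and $z=O(1)$. Let the core consist of $H$, the ordinary agents outside $G$, and everyone who belongs to one of the $X$ items. An agent outside the core belongs to no item other than a link from herself to $H$, and only if she is in $G$. This gives every claim except the number of links.

For $i\in G$, each member of $G$ has a neighbor in $N_i\cap H$. By \eqref{eq:cap},
\[
|N_i\cap H|\,(BN+A_0)\ge\sum_{j\in G}w_j=\bar wN-O(1).
\]
So $|N_i\cap H|\ge\rho-O(1/N)$, and this integer is at least $\lceil\rho\rceil$ for large $N$.

(d) By Proposition 1(b) it suffices to show that each group $J$ with $|J|\le N-k_0$ is anchored at $\hat\g$. In a network within $J$, agent $i$ earns at most
\begin{equation}\label{eq:ceil}
\sum_{j\in J\setminus\{i\}}\max\{\delta f_j,\ f_j-c\}.
\end{equation}
A valuable agent who is not a hub earns in $\hat\g$ the same sum taken over all of $I\setminus\{i\}$. She therefore anchors every proper subgroup that contains her.

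Suppose that $J$ contains no such agent, but contains an ordinary agent $i$ who is not a hub. Only boundedly many members of $J$ are valuable, so \eqref{eq:ceil} is at most $\delta(F-f_i)-k_0\delta\min_\theta f(\theta)+O(1)$. In $\hat\g$ she earns $\delta(F-f_i)-O(1)$, so she anchors $J$ if $k_0$ is large.

Otherwise $J$ consists of hubs. Then \eqref{eq:ceil} is at most $m\max_\theta f(\theta)$, which is less than a hub's payoff if $a$ is large.
\end{proof}

\subsection{Projective Planes}

We now identify the core. The combinatorial input is the following theorem of F\"uredi \cite{Fu81}: \emph{a finite intersecting family of sets of size $q+1$ either has $\nu^*\le q$ or is the family of lines of a projective plane of order $q$.} For $q=1$ it just says that pairwise intersecting edges form a star or a triangle.

As in \cite{SV}, a network is \emph{core-stable} if no group can form a network within itself that is weakly better for all its members and strictly better for one.

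\begin{thm}
Suppose that there are no intermediate types and that $q<\rho<q+\frac1{q+1}$ for an integer $q\ge1$.
\begin{itemize}
\item[a.] If no projective plane of order $q$ exists, then $\liminf_N\mathcal L_N/N>q\lambda_0$.
\item[b.] If one exists, then $\mathcal L_N=q\lambda_0N+O(1)$. For large $N$, every best network has diameter two and contains a set $P$ of $q^2+q+1$ top agents such that the neighborhoods of the ordinary agents outside $P$ are exactly the lines of a projective plane on $P$.
\item[c.] In case (b), for large $N$, some best network is core-stable and is sustained by equilibria that resist every group of at most $N-k_0$ agents, for a constant $k_0$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Take an optimal plan for $b=B$, which exists by Lemma 1. All its sets have at least $q+1$ elements. If $\lambda=(q+1)\lambda_0$, all the sets in use have exactly $q+1$. The weights $y_S=\sum_\theta w_\theta x(\theta,S)/B$ show that these sets have $\nu^*\ge\rho>q$, so they form a plane. Without a plane we therefore have $\lambda>(q+1)\lambda_0$, and \eqref{eq:loss} applies.

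(b) By \eqref{eq:low} and \eqref{eq:up}, $\lambda(b)=(q+1)\lambda_0$ for all $b$ near $B$. So $c$ is regular, and Theorem 1 gives the loss.

Let $\g$ be a best network, and call the ordinary agents outside its core \emph{peripheral}. Each of them has at least $q+1$ links, all to the core. Her links cost $(q+1)(w_i+w_*)$ if her neighbors are exactly $q+1$ top agents, and at least a fixed positive amount more otherwise. Since $C(\g)=(q+1)\lambda_0N+O(1)$, all but $O(1)$ peripheral agents are of the first kind. Let $\mathcal F$ be the family of their neighborhoods. It is intersecting, because peripheral agents are at distance two from each other. By \eqref{eq:cap},
\[
\nu^*(\mathcal F)\ge\frac{\bar wN-O(1)}{BN+A_0}>q.
\]
Thus $\mathcal F$ is a projective plane on a set $P$ of top agents.

It remains to rule out exceptional agents. Each line is the whole neighborhood of a peripheral agent, who is within distance two of everyone. This has two consequences. First, each point of $P$ lies on any given line or has a neighbor on it. Second, each agent outside $P$ has a neighbor on every line. She therefore has at least $q+1$ neighbors in $P$, with equality only if they form a line.

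Form $\g'$ from $\g^0$ by adding the links of $\g$ within $P$ and linking each ordinary agent outside $P$ to the points of one line. Spread each type as evenly as possible over the lines. The first consequence and the axioms of the plane show that $P$ and the ordinary agents are all within distance two of each other. If there are valuable agents, they form a clique containing $P$. So $\g'$ has diameter two. Each point of $P$ earns
\[
\Big(B-\frac{\bar w}{q+1/(q+1)}\Big)N-O(1)=\Omega(N),
\]
and the other agents earn $\Omega(N)$ by \eqref{eq:base}. Hence $\g'$ is sustainable.

By the second consequence, $C(\g')\le C(\g)$. The inequality is strict if $\g$ has a far pair, or if the neighborhood of some ordinary agent outside $P$ is not a line. Since $\g$ is best, neither occurs.

(c) The network $\g'$ is also best. The proof of Theorem 1(d) applies to it, so every group of at most $N-k_0$ agents is anchored. Such a group cannot block $\g'$. Neither can $I$, since a Pareto improvement would have positive payoffs and higher welfare.

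Suppose that a group $J$ with $N-k_0<|J|<N$ blocks $\g'$. If there are valuable types, $J$ contains a valuable agent outside $P$ and is anchored, a contradiction. Otherwise $w_*>0$. Take $i\in J\setminus P$. In the blocking network she earns at least $\delta(F-f_i)-(q+1)w_*$, although someone is disconnected from her. By \eqref{eq:u} she has at most $q$ neighbors and is far from only $O(1)$ agents. Her neighbors have nonnegative payoffs and are together linked to all but $O(1)$ agents. Then \eqref{eq:cap} gives $q(BN+A_0)\ge\bar wN-O(1)$, contradicting $\rho>q$.
\end{proof}

\begin{exmp}
Let agents be identical, with $f=1$ and $\delta=1/2$. Then $\rho=\lambda_0=2c-1$. For each cost in the table the efficient network is a star when $N$ is large, while the best sustainable networks are as follows.
\begin{center}\upshape
\begin{tabular}{|c|c|c|c|}
\hline
Link cost & Hubs & Links per other agent & Loss per capita\\
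\hline
$1<c<5/4$ & 3 (triangle) & 2 & $2c-1$\\
$3/2<c<5/3$ & 7 (Fano plane) & 3 & $2(2c-1)$\\
$2<c<17/8$ & 13 & 4 & $3(2c-1)$\\
\hline
\end{tabular}
\end{center}
There is no plane of order $6$, so for $7/2<c<25/7$ the loss per capita exceeds $6(2c-1)$. For $13/2<c<85/13$ it tends to $12(2c-1)$ if and only if there is a plane of order $12$.
\end{exmp}

\subsection{Intermediate Types}

With intermediate types we determine only the order of the loss. Heterogeneity can now make it a fixed fraction of total welfare.

\begin{prop}
Let $c>\bar f$, with intermediate types allowed. If $B>0$, then $\mathcal L_N$ has order $N$. If $B<0$, it has order $N^2$.
\end{prop}

\begin{proof}
Let $B<0$. By \eqref{eq:u}, a top agent has a nonnegative payoff only if her links differ from those in $\g^0$ in $\Omega(N)$ places. So there are $\Omega(N^2)$ items. The empty network gives the upper bound.

Let $B>0$. The upper bound in Theorem 1(a) used only Lemma 2, so it still holds. For the lower bound we may assume that there is an intermediate type, so that top agents are valuable. Suppose that $\mathcal L_N=o(N)$ along a subsequence. Take a best network and a rooted spanning tree of its largest component.

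As in Proposition 2, the links from ordinary agents to their parents cost at least $\lambda_0N-O(1)$. So there are $o(N)$ other items, and all but $o(N)$ ordinary agents have a top agent as parent. Since $\bar w>B>0$, there are $\Omega(N)$ ordinary agents. One of them therefore has a single link and is far from nobody. Her neighbor is linked to everyone and earns $(\bar f-c)N+O(1)<0$, a contradiction.
\end{proof}

\section{The Value of Foresight}

Foresight does not restore efficiency when $c>\bar f$. We now show that it nevertheless does better than myopia, and by how much. In this section agents are identical, with value $f<c$. Put $w=c-(1-\delta)f=\rho\delta f$, so that each link is an item of cost $2w$ and $\lambda_0=2w$.

A network is \emph{pairwise stable} \cite{JW} if no agent gains by cutting one link, and no absent link would benefit one of its ends without hurting the other. These are the rest points of myopic link formation. Let $\mathcal L^m_N$ be efficient welfare minus the highest welfare of a pairwise stable network, and define
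\[
\ell=\liminf_N\mathcal L_N/N,\qquad\ell^m=\liminf_N\mathcal L^m_N/N.
\]

\begin{thm}
Let agents be identical and $c>f$.
\begin{itemize}
\item[a.] For every prime power $q\ge1+\rho/(1-\delta)$, we have $\mathcal L^m_N\le(3q+1)wN+O(1)$ along an infinite arithmetic progression of $N$.
\item[b.] $\ell^m\ge3wk$, where $k=\lceil(\rho-1)/(1-\delta)\rceil$. If $c$ is regular, then $\ell^m>\ell$.
\item[c.] With $f$ and $\delta$ fixed,
\[
\lim_{c\to\infty}\frac{\ell^m}{\ell}=\frac{3}{2(1-\delta)}.
\]
\end{itemize}
\end{thm}

\begin{proof}
Call $j$ a \emph{private contact} of $i$ through $v$ if $d_{ij}=2$ and $v$ is their only common neighbor.

(a) Take a plane of order $q$ and let its points be hubs, with no links among them. Fix a cyclic order on each line $L$, and call the $q$ nontrivial cyclic shifts its \emph{rotations}. For distinct $o,o'\in L$, exactly one rotation takes $o$ to $o'$.

A \emph{block} has one agent for each triple $(L,p,\sigma)$, where $L$ is a line, $p\notin L$ is a point and $\sigma$ is a rotation of $L$. This agent is linked to the hubs on $L$. Within a block, link $(L,p,\sigma)$ to $(L',p',\sigma')$ when $L\ne L'$ and their common point $o$ satisfies
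\[
\sigma(o)=p'\quad\text{and}\quad\sigma'(o)=p.
\]
These conditions force $p\in L'$. Conversely, each line $L'$ through $p$ determines $o\ne p$, then $p'=\sigma(o)\notin L'$, and then $\sigma'$. So $(L,p,\sigma)$ has exactly one neighbor in her block for each line through $p$. Over these $q+1$ neighbors, both $o$ and $p'$ run through $L$ once.

Take $s\ge2$ blocks that share the same hubs, so that $N=(q^2+q+1)(1+sq^3)$. Two block agents share a hub, and two hubs share a block agent. Every hub is on a line through $p$, and so is within distance two of $(L,p,\sigma)$. The diameter is thus two, and a new link would change the payoff of each end by $-w<0$.

We claim that every agent has at least $q-1$ private contacts through each of her neighbors. Let $v=(L,p,\sigma)$, and let $v'=(L',p',\sigma')$ denote a block neighbor of $v$, with $o$ as above.
\begin{itemize}
\item \emph{A hub $h\in L$, through $v$.} There are $q-1$ neighbors $v'$ with $o\ne h$ and $p'\ne h$. Such a $v'$ is not linked to $h$. A common neighbor of $h$ and $v'$ is a block neighbor of $v'$ whose line contains $h$ and $p'$. That line is $L$, so the neighbor is $v$.
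\item \emph{Agent $v$, through $v'$.} The $q-1$ hubs in $L'\setminus\{o,p\}$ are not linked to $v$. The only line through $p$ that contains any of them is $L'$.
\item \emph{Agent $v$, through a hub $h\in L$.} Every agent in another block whose line meets $L$ only in $h$ is a private contact.
\end{itemize}
An agent who cuts a link therefore loses benefits of at least
\[
(1-\delta)f+(q-1)\delta(1-\delta)f\ge(1-\delta)f+\rho\delta f=c.
\]
So the network is pairwise stable. It has $\frac32(q+1)N+O(1)$ links and no far pairs, and its loss is $3(q+1)wN-2wN+O(1)$.

(b) Say that agent $j$ \emph{depends} on the link $hv$ of agent $h$ if cutting it raises $d_{hj}$. Then all shortest paths from $h$ to $j$ begin with that link, so $j$ depends on at most one link of $h$. In a pairwise stable network, the agents who depend on any one link of $h$ give her benefits of at least $c$. Summing over her links shows that $u_h\ge0$.

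Take pairwise stable networks whose losses per capita tend to $\ell^m$, which is finite by (a). They have $O(N)$ items. Fix $0<\epsilon<1/(k+1)$, and apply Lemma 4 with $\kappa$ so large that $|G|\ge(1-\epsilon)N$ for large $N$.

Call an agent \emph{exceptional} if she is in $H$ or is far from at least $\sqrt N-1$ agents. There are $O(\sqrt N)$ exceptional agents. Let $h\in H$ have at least $\sqrt N$ neighbors. For all but $O(\sqrt N)$ of these neighbors $v$, no exceptional agent depends on $hv$. Fix such a $v$, and let $j\ne v$ depend on $hv$.

Agent $j$ is not a neighbor of $h$. As she is not exceptional, she is within distance two of some other neighbor of $h$, by a path that necessarily avoids $h$. So $d_{hj}\le3$ even after the cut. It follows that $j$ is a private contact of $h$ through $v$, and that the cut lowers the benefit from $j$ by exactly $\delta(1-\delta)f$. The benefit from $v$ herself falls by at most $f$. Stability thus requires at least
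\[
\Big\lceil\frac{c-f}{\delta(1-\delta)f}\Big\rceil=k
\]
private contacts of $h$ through $v$ that lie outside $H$.

Private contacts through different neighbors are distinct, and none is a neighbor of $h$. Hence $|N_h|\le N/(k+1)+O(\sqrt N)$. This bound is trivial for members of $H$ with fewer than $\sqrt N$ neighbors. For $i\in G$, the agents in $N_i\cap H$ are together linked to all of $G$. So
\[
|N_i\cap H|\ge(1-\epsilon)(k+1)-o(1)>k,
\]
and there are at least $(k+1)|G|$ links between $G$ and $H$.

Furthermore, each member of $G$ has a neighbor in $H$, and only $O(\sqrt N)$ of them are linked to a member of $H$ with fewer than $\sqrt N$ neighbors. So all but $O(\sqrt N)$ members of $G$ have at least $k$ neighbors outside $H$. This gives at least $k|G|/2-O(\sqrt N)$ links that avoid $H$. Altogether,
\[
C(\g)\ge2w\big(1+\tfrac32k\big)(1-\epsilon)N-O(\sqrt N).
\]
Subtracting $2wN$ and letting $\epsilon\to0$ gives $\ell^m\ge3wk$.

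The links that avoid $H$ also show that $X=\Omega(N)$. Lemma 4 then gives $\ell^m>\lambda-\lambda_0$, and the right side equals $\ell$ when $c$ is regular.

(c) As $c\to\infty$ we have $\rho\to\infty$. Theorem 1(a) gives $\ell\sim2w\rho$. Parts (a) and (b), with the prime number theorem, give $\ell^m\sim3w\rho/(1-\delta)$.
\end{proof}

The two factors in the limit have separate meanings. A foresighted hub compares her position with isolation, so each agent at distance two is worth $\delta f$ to her. A myopic hub compares it with the same network less one link, so that agent is worth at most $\delta(1-\delta)f$ in the networks that matter here. Her capacity shrinks accordingly, which accounts for $1/(1-\delta)$. She also keeps a client only if the client brings contacts of her own. The periphery must then maintain links within itself, which accounts for $3/2$.

\section{Costs That Grow with the Population}

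The star yields welfare of order $N^2$ even when links are very expensive. We now ask how much of this can be sustained. Let the types and $\delta$ be fixed, and let the cost $c_N$ satisfy $c_N\to\infty$ and $c_N=o(N)$. All $w_\theta$ are eventually positive, so \eqref{eq:u} and the star show that efficient welfare is $(\delta\bar f+o(1))N^2$. Let $R_N$ be the welfare of a best network divided by efficient welfare, and write $a_N\ll b_N$ for $a_N/b_N\to0$.

\begin{thm}
Suppose that $1\ll c_N\ll N$.
\begin{itemize}
\item[a.] If $N^{1-1/(D-1)}\ll c_N\ll N^{1-1/D}$ for an integer $D\ge2$, then $R_N\to\delta^{D-2}$. In every best network, all but $o(N^2)$ pairs are at distance exactly $D$.
\item[b.] $R_N\to1$ if and only if $c_N\ll\sqrt N$.
\item[c.] Let $T=2\sqrt{\ln N\,\ln(1/\delta)}$, fix $\epsilon\in(0,1)$ and let $N$ be large. If $c_N\le Ne^{-(1+\epsilon)T}$, some connected network is sustainable. If $c_N\ge Ne^{-(1-\epsilon)T}$, only the empty network is.
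\end{itemize}
\end{thm}

\begin{proof}
We use generalized de Bruijn graphs \cite{II}. Let $d=\lceil N^{1/D}\rceil$, and link each $i$ to $di,di+1,\dots,di+d-1$ modulo $N$, ignoring loops and repetitions. All degrees are at most $2d$. Walks of length $D$ from $i$ reach $d^D\ge N$ consecutive residues, so the diameter is at most $D$. Hence
\begin{equation}\label{eq:db}
u_i\ge\delta^{D-1}(F-f_i)-2dc_N.
\end{equation}

(a) Here $dc_N=o(N)$. By \eqref{eq:db} this network is sustainable and has welfare at least $(\delta^{D-1}\bar f-o(1))N^2$.

Conversely, nonnegative payoffs imply that all degrees are at most $F/c_N\ll N^{1/(D-1)}$. Each agent then has $o(N)$ others within distance $D-1$, and welfare is at most $(\delta^{D-1}\bar f+o(1))N^2$. Every pair at distance greater than $D$ lowers this bound by at least a fixed positive amount, so a best network has $o(N^2)$ such pairs.

(b) Sufficiency is the case $D=2$ of (a). Suppose that $R_N\to1$ while $c_N=\Omega(\sqrt N)$ along a subsequence. By \eqref{eq:u}, best networks along it have $o(N^2)$ far pairs and $o(N^{3/2})$ links. Their degrees are $O(\sqrt N)$. The number of pairs within distance two is at most $\sum_i|N_i|^2=o(N^2)$, a contradiction.

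(c) Take $D=\lceil\sqrt{\ln N/\ln(1/\delta)}\rceil$. Then $\delta^{D-1}\ge e^{-T/2}$ and $d\le2e^{T/2}$, so the right side of \eqref{eq:db} is positive when $c_N\le Ne^{-(1+\epsilon)T}$.

Conversely, let $\Delta\ge1$ be the largest degree in a nonempty sustainable network. At most $\min\{\Delta^r,N\}\le\Delta N^{1-1/r}$ agents are at distance $r$ from any given agent. An agent of degree $\Delta$ has a nonnegative payoff, so
\[
c_N\le N\max_\theta f(\theta)\sum_{r\ge1}\delta^{r-1}N^{-1/r}.
\]
The inequality of arithmetic and geometric means gives $\delta^rN^{-1/r}\le e^{-T}$, and the terms with $r>\ln N/\ln(1/\delta)$ sum to $O(1/N)$. Thus $c_N=O(Ne^{-T}\ln N)$, which is less than $Ne^{-(1-\epsilon)T}$ for large $N$.
\end{proof}

Song and van der Schaar observe that real networks have longer paths than their efficient networks, which have diameter two, and they attribute this to the meeting process. Part (a) gives another possible cause. Even with uniform meetings and perfect coordination on the best equilibrium, participation alone can force typical distances of three or more.

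\section{Conclusion}

When links cost more than the average partner is worth, foresighted agents in a large population cannot keep the efficient network of the connections model. We have described what they can keep instead. Without intermediate types and at regular costs, the center of the efficient network is replaced by a bounded group of hubs. The loss is then the value of a finite optimization problem, and on explicit intervals of costs the hubs form a projective plane whenever one of the right order exists. For identical agents this is strictly better than any pairwise stable outcome, by a factor that we determine in the limit of high costs. When costs grow with the population, $\sqrt N$ is the threshold for asymptotic efficiency.

These results concern networks that persist, and they identify the best equilibrium outcome without claiming that it must be selected. Several questions remain: (1) the exact loss with intermediate types and at irregular costs; (2) whether the bound in Theorem 3(a) holds asymptotically for all large $N$ rather than along a progression; (3) the limit of $R_N$ at the critical orders $c_N\asymp N^{1-1/D}$; and (4) how patient agents must be to sustain a best network.

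\begin{thebibliography}{99}
\bibitem{AEEMR} S. Albers, S. Eilts, E. Even-Dar, Y. Mansour and L. Roditty. On Nash equilibria for a network creation game. \emph{Proceedings of SODA}, 2006.
\bibitem{ACHR} I. Arieli, J. Correia-da-Silva, W. Hann-Caruthers and A. Rubinchik. Strategic centrality and the emergence of core-periphery networks. arXiv:2609.02357, 2026.
\bibitem{BS} N. Baumann and S. Stiller. The price of anarchy of a network creation game with exponential payoff. \emph{Proceedings of SAGT}, 2008.
\bibitem{BH} B. Buechel and T. Hellmann. Under-connected and over-connected networks: the role of externalities in strategic network formation. \emph{Review of Economic Design} 16 (2012), 71--87.
\bibitem{DGR} B. Dutta, S. Ghosal and D. Ray. Farsighted network formation. \emph{Journal of Economic Theory} 122 (2005), 143--164.
\bibitem{ER} P. Erd\H{o}s and R. Rado. Intersection theorems for systems of sets. \emph{Journal of the London Mathematical Society} 35 (1960), 85--90.
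\bibitem{ERS} P. Erd\H{o}s, A. R\'enyi and V. T. S\'os. On a problem of graph theory. \emph{Studia Scientiarum Mathematicarum Hungarica} 1 (1966), 215--235.
\bibitem{FM} D. Fudenberg and E. Maskin. The folk theorem in repeated games with discounting or with incomplete information. \emph{Econometrica} 54 (1986), 533--554.
\bibitem{Fu81} Z. F\"uredi. Maximum degree and fractional matchings in uniform hypergraphs. \emph{Combinatorica} 1 (1981), 155--162.
\bibitem{Fu94} Z. F\"uredi. Intersecting designs from linear programming and graphs of diameter two. \emph{Discrete Mathematics} 127 (1994), 187--207.
\bibitem{GG} A. Galeotti and S. Goyal. The law of the few. \emph{American Economic Review} 100 (2010), 1468--1492.
\bibitem{HMV} P. J.-J. Herings, A. Mauleon and V. Vannetelbosch. Farsightedly stable networks. \emph{Games and Economic Behavior} 67 (2009), 526--541.
\bibitem{HS} D. Hojman and A. Szeidl. Core and periphery in networks. \emph{Journal of Economic Theory} 139 (2008), 295--309.
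\bibitem{II} M. Imase and M. Itoh. Design to minimize diameter on building-block network. \emph{IEEE Transactions on Computers} C-30 (1981), 439--442.
\bibitem{JW} M. O. Jackson and A. Wolinsky. A strategic model of social and economic networks. \emph{Journal of Economic Theory} 71 (1996), 44--74.
\bibitem{PS} J. Pach and L. Sur\'anyi. Graphs of diameter 2 and linear programming. In \emph{Algebraic Methods in Graph Theory}, Colloquia Mathematica Societatis J\'anos Bolyai 25, North-Holland, 1981.
\bibitem{SV} Y. Song and M. van der Schaar. Dynamic network formation with foresighted agents. arXiv:1509.00126, 2015.
\bibitem{Watts} A. Watts. A dynamic model of network formation. \emph{Games and Economic Behavior} 34 (2001), 331--341.
\end{thebibliography}

\end{document}
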